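# Nash Stable Task Allocation under Social Inhibition Takes Superlinearly but Subquadratically Many Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the anonymous hedonic game GRAPE, $n$ agents with *social inhibition* choose tasks and never prefer a larger coalition on the same task. A Nash stable partition can be found in $O(n^2)$ iterations, where one iteration asks one agent for its best task at given coalition sizes. Checking a partition takes only $n$ iterations. This paper shows that the worst-case cost of finding one is polynomially separated from both figures. We give a randomized decentralized algorithm that always returns an exactly Nash stable partition and uses $O(n^{5/3}\log n)$ iterations in expectation, for any number of tasks. We also prove that every randomized algorithm with success probability at least $2/3$ needs $\Omega(n^{1+\delta})$ iterations on some instance, where $\delta>0$ is a small absolute constant. The lower bound holds even if each agent accepts at most two tasks. Both results apply to pure equilibria of singleton congestion games with player-specific payoffs.

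**Index Terms.** Task allocation, hedonic games, congestion games, distributed robot systems, query complexity.

## I. Introduction

A robotic swarm must divide itself into teams although each robot knows only its own preferences. Jang, Shin and Tsourdos [1] model this allocation problem, of the ST-MR type in the taxonomy of [2], as an anonymous hedonic game called GRAPE. They assume social inhibition: on any fixed task, an agent weakly prefers fewer co-workers. A Nash stable partition then exists. If the $n$ agents are admitted one at a time, it is reached within $n(n+1)/2$ iterations.

Scalability is the main purpose of that framework, and its authors observe that their experiments need far fewer iterations than the bound allows. This leaves a basic question. Is quadratic growth inherent, or could a better protocol reach agreement with only a few decisions per agent? The second possibility is plausible, because one decision per agent suffices to *verify* an agreement.

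This paper rules out both possibilities. Let $Q(n)$ be the worst-case expected number of iterations used by the best randomized algorithm. We prove

$$
\Omega(n^{1+\delta})\;\le\; Q(n)\;\le\; O(n^{5/3}\log n)
$$

for an absolute constant $\delta>0$. The exponents do not match, and our $\delta$ is very small. The lower bound nevertheless excludes $n\,\mathrm{polylog}(n)$ iterations for every schedule, tie-breaking rule and use of memory or randomness.

Section II reviews related work. Section III defines the model and presents the algorithm, and Section IV analyzes it. Section V proves the lower bound. Section VI concludes.

## II. Related Work

### A. Hedonic and Congestion Games

GRAPE with social inhibition is a singleton congestion game with player-specific payoffs. Milchtaich [3] proved that such games have pure equilibria, by an insertion argument with quadratically many moves. Darmann [4] gave a related algorithm for group activity selection. The schedule matters: best responses can cycle [3], and Ackermann and Röglin [5] conjectured that a uniformly random schedule can take superpolynomial time.

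Our starting point is deferred acceptance [6], described by cutoffs as in [7]. Phan, Tierney and Zhou [8] use price-like variables for assignment with crowding. Lemma 1 below is an instance of these known ideas. The new ingredient is a way to raise prices safely from short observation windows, which resemble the cardinality estimators of [9].

### B. Query Complexity

Fearnley et al. [10] study payoff queries for parallel links with *common* cost functions. Stable marriage needs quadratic communication [11], but that bound uses private preferences on both sides, and there even verification is expensive. Fixed points of $\ell_1$-contractions can be found with a number of evaluations polynomial in the dimension [12]. In our setting one evaluation of aggregate demand costs $n$ iterations, and the number of tasks can be of order $n$.

Our lower bound uses a composition theorem of Ben-David and Blais [13]. Its nested search is similar in spirit to the lower bound for Tarski fixed points in [14]. Separations between finding and verifying a certificate go back to work such as [15].

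### C. Main Contributions

1. We give an algorithm that uses $O(n^{5/3}\log n)$ expected iterations on every instance with social inhibition (Theorem 1). It can be executed on a strongly connected network when the agents share a random string.
2. We prove an $\Omega(n^{1+\delta})$ lower bound on iterations for all randomized algorithms (Theorem 2).
3. We deduce that $\Omega(n^{\delta})$ rounds are necessary even if all agents may make one decision in every round (Corollary 1).

To our knowledge, these are the first subquadratic upper bound for an arbitrary number of tasks and the first superlinear lower bound in this model.

**Table I. Nomenclature**

| Symbol | Description |
|---|---|
| $a_1,\dots,a_n$ | agents, $n\ge2$ |
| $t_1,\dots,t_{n_t}$; $t_0$ | tasks; the void task |
| $u_i(t_j,p)$ | utility of $a_i$ for $t_j$ with $p$ participants |
| $S_j$ | coalition of $t_j$ |
| $\pi_j,\ \theta_j$ | price and level of $t_j$ |
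| $\lambda_j$ | $\lceil \pi_j/n\rceil$ |
| $H$ | $1+1/2+\dots+1/n$ |
| $d_G$ | diameter of the communication network |

## III. A Subquadratic Allocation Framework

### A. Problem Formulation

**Definition 1** (*SPAO* [1]). An instance is *single-peaked-at-one* (SPAO) if $u_i(t_j,p)$ is nonincreasing in $p\in\{1,\dots,n\}$ for all $i$ and all $j\ge1$. The void task always has utility zero.

**Definition 2** (*Nash stable*). A partition $\{S_0,\dots,S_{n_t}\}$ of the agents is *Nash stable* if $u_i(t_j,|S_j|)\ge u_i(t_k,|S_k|+1)$ whenever $a_i\in S_j$ and $k\ne j$.

**Definition 3** (*Iteration*). In one *iteration*, an algorithm selects an agent and *quotes* it a size $z_j\in\{1,\dots,n\}$ for every task. The agent returns its best option among $t_0$ and the pairs $(t_j,z_j)$, breaking ties by the smallest index. The algorithm learns nothing else about the utilities. Computation between iterations is not charged.

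An iteration of GRAPE is the special case $z_j=|S_j\cup\{a_i\}|$. Every iteration counts, including one in which the agent keeps its task.

**Problem 1.** Given an SPAO instance, find a Nash stable partition using as few iterations as possible.

### B. Prices

For each task $t_j$ and each $\theta\in\{1,\dots,n-1\}$, draw an independent uniformly random ordering of the agents. The *price* of $t_j$ is an integer

$$
\pi_j=(\theta_j-1)n+r_j\in[0,n(n-1)],\qquad 0\le r_j<n,
$$

and $\theta_j$ is its *level*. The first $r_j$ agents in the ordering for $(t_j,\theta_j)$ are quoted $\theta_j+1$. All others are quoted $\theta_j$.

A *step* increases $\pi_j$ by one. It raises the quote of exactly one agent, which we say is *hit*. With $\lambda_j=\lceil\pi_j/n\rceil$, all quotes for $t_j$ lie between $\theta_j$ and $\lambda_j+1$.

Let $S_j(\pi)$ be the set of agents who choose $t_j$ at prices $\pi$. By SPAO, an agent keeps choosing $t_j$ if its quote there is unchanged and no other quote falls. Hence, for $\pi\le\pi'$,

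$$
S_0(\pi)\subseteq S_0(\pi'),\qquad S_j(\pi)\subseteq S_j(\pi')\ \text{ if }\pi_j=\pi'_j. \tag{1}
$$

**Lemma 1** (*Clearing prices*). *If*

$$
\lambda_j\le|S_j(\pi)|\le\theta_j\quad\text{for all }j\ge1, \tag{2}
$$

*then the sets $S_j(\pi)$ form a Nash stable partition. Among the price vectors satisfying the upper inequalities in (2), there is a least one, $\pi^*$. It satisfies all of (2).*

*Proof.* Under (2), an agent's own coalition is no larger than its quote. Any other coalition, after the agent joins, is no smaller than its quote. SPAO gives Nash stability.

Start from $\pi=0$ and step any task with $|S_j(\pi)|>\theta_j$. Such a task has level below $n$. The step removes at most one agent from it, and its new $\lambda_j$ equals its old level. No other task loses an agent. Thus the lower inequalities are preserved, and the process ends at a vector $\pi^*$ satisfying (2).

Let $\pi'$ satisfy the upper inequalities. While $\pi\le\pi'$, a task with $\pi_j=\pi'_j$ has $|S_j(\pi)|\le|S_j(\pi')|\le\theta_j$ by (1), so it is not stepped. Therefore $\pi^*\le\pi'$. ∎

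Write $S_j^*=S_j(\pi^*)$ and $x_j^*=|S_j^*|$. If $\pi_j<\pi_j^*$, then

$$
\theta_j\le\lambda_j^*\le x_j^*. \tag{3}
$$

### C. Decentralized Algorithm

Crossing one level of a large task can require a new decision from each of its members. The first phase avoids this by watching only the *rate* at which agents choose the task. The second phase removes the remaining error.

Fix $\varepsilon\in(0,1]$ with $1/\varepsilon$ an integer, and put

$$
C=\lceil100\ln n\rceil/\varepsilon^2,\qquad k=\lceil48HC\rceil.
$$

A task at level $\theta$ has the following *window* and *cap*:

$$
(w(\theta),c(\theta))=
\begin{cases}
(n,\ \theta),&\theta\le C,\\
(\lceil nC/\theta\rceil,\ (1+\varepsilon)C),&\theta>C.
\end{cases}
$$

The window is nonincreasing in $\theta$ and at most $n$. The cap is nondecreasing and at most $2\theta$. Each task keeps a list of *records* of agents who chose it.

**Algorithm 1.** Start with $\pi=0$ and empty lists.

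*Serving an agent.* Perform one iteration at the current prices. If the agent chooses $t_j\ne t_0$, add its record to the list of $t_j$. While that list exceeds its current cap, step $\pi_j$ and *delete* the record of the agent hit, if it has one on the list.

1. *Phase 1.* Draw one uniformly random cyclic order of the agents, independently of all other orderings. Serve the agents in this order for $k\lceil\log_2n\rceil$ passes, using caps $c(\theta_j)$. A record *expires* from its list as soon as its age, measured in iterations, is at least $w(\theta_j)$.
2. *Phase 2.* Keep the prices and empty the lists. From now on the cap is $\theta_j$ and records do not expire. While some agent has no record and has not chosen $t_0$ in this phase, serve the first such agent.
3. *Output.* If (2) holds, return the lists as coalitions and assign all other agents to $t_0$.
4. *Fallback.* If that check fails, or at any time a step at level $n$ is requested or $\sum_j\lambda_j>n$, reset $\pi=0$. Run Phase 2 alone and return its result.

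The agents on a list are distinct. Their quotes for that task have not changed since they chose it. Thus **the list of $t_j$ is always contained in $S_j(\pi)$**, and it equals $S_j(\pi)$ at the end of Phase 2.

**Remark 1** (*Decentralized execution*). The prices, the lists and the next deciding agent are determined by the random string and the previous answers. Every agent can therefore maintain its own copy. Each iteration requires flooding one task index, which takes at most $d_G$ time steps over reliable links. No mutual exclusion subroutine is needed.

## IV. Analysis

### A. Safety

**Lemma 2** (*No overshoot*). *With probability at least $1-n^{-3}$, we have $\pi\le\pi^*$ throughout both phases. In that event Phase 2 ends at $\pi^*$ and the fallback is not used. Phase 2 started from zero always ends at $\pi^*$, within $n+n^2$ iterations.*

*Proof.* Suppose $\pi\le\pi^*$ and $\pi_j=\pi_j^*$. By (1), the list of $t_j$ lies in $S_j^*$, which has at most $\theta_j^*$ members. It cannot overflow in Phase 2, or in Phase 1 when $\theta_j^*\le C$.

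If $\theta_j^*>C$, the Phase 1 list also lies within $w(\theta_j^*)$ consecutive positions of the cyclic order. That order is independent of $\pi^*$. The number of members of $S_j^*$ in a fixed window is hypergeometric, with mean at most $C+1$. Since $\varepsilon C\ge2$, the Chernoff bound for sampling without replacement [16] shows that it exceeds $(1+\varepsilon)C$ with probability at most

$$
\exp(-\varepsilon^2C/20)\le n^{-5}.
$$

There are at most $n$ such tasks and $n$ windows for each. This proves the first claim.

While $\pi\le\pi^*$, we have $\sum_j\lambda_j\le\sum_jx_j^*\le n$ and no step occurs at level $n$. Phase 2 ends with the upper inequalities in (2), so minimality gives $\pi=\pi^*$. It uses $n$ iterations plus one per deletion, and there are at most $\sum_j\pi_j^*\le n^2$ steps. ∎

### B. Algorithmic Complexity

**Lemma 3** (*Deletions per level*). *With probability at least $1-2n^{-11}$, each of the first $2n$ triples (task, level, phase) in which a step occurs has at most $8H(c+1)$ deletions, where $c$ is its cap.*

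*Proof.* At a step, the list has at most $c+1$ records. Given the past, the agent hit is uniform among the $n-r_j$ agents not yet hit at this level. A deletion therefore has conditional probability at most $(c+1)/(n-r_j)$.

These bounds sum to at most $\mu=(c+1)H\ge2\ln n$. The number $X$ of deletions satisfies $\mathbb E e^X\le e^{(e-1)\mu}$, so $\Pr(X>8\mu)\le e^{-6\mu}\le n^{-12}$. Take a union bound over the triples in order of first use. ∎

When $\pi\le\pi^*$ throughout, at most $2n$ triples are used. Define the *deficit*

$$
\Phi(\pi)=\sum_{j\ge1}\max\{x_j^*-\theta_j,0\}.
$$

**Lemma 4** (*Progress*). *Assume the events of Lemmas 2 and 3. If $k$ consecutive passes of Phase 1 change the deficit from $\Phi$ to $\Phi'$, then $\Phi'\le\Phi/2+2\varepsilon n$.*

*Proof.* Let $N^*=\sum_{j\ge1}x_j^*$. By (1), an agent outside $S_0^*$ never chooses $t_0$. Hence at least $kN^*$ records are created in these passes. Call such a record *kept* if it is not deleted during them. Expiry does not count as deletion.

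Let $y_j$ be the minimum of $x_j^*$ and the final level of $t_j$ in these passes. Then $\sum_jy_j=N^*-\Phi'$. Split the $kn$ iterations into the first $T_1$, which end with $\pi_j<\pi_j^*$, and the remaining $T_2$.

By (3), each of the first $T_1$ iterations ends at a level at most $y_j$. Consider $w(y_j)$ consecutive iterations among them. When the last of their kept records at $t_j$ has been processed, all of those records are on the list. There are therefore at most $c(y_j)$ of them. The first part contributes at most

$$
c(y_j)\bigl(T_1/w(y_j)+1\bigr)\le(1+\varepsilon)y_j(T_1/n+1)
$$

kept records, and none if $y_j=0$.

If $T_2>0$, then $y_j=x_j^*$. Every kept record at $t_j$ from the second part belongs to a member of $S_j^*$. This part contributes at most $y_j(T_2/n+1)$ records.

The number of deletions is thus at least

$$
kN^*-(1+\varepsilon)(k+2)(N^*-\Phi')\ \ge\ k\Phi'-(\varepsilon k+4)n. \tag{4}
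$$

On the other hand, by (3), task $t_j$ steps only at levels between its starting level and $x_j^*$. Its starting level, if used, has $c+1\le3x_j^*$. Over all tasks there are at most $\Phi$ further levels, each with $c+1\le3C$. Lemma 3 bounds the deletions by $24H(n+C\Phi)$. Comparing with (4) gives

$$
\Phi'\le\frac{\Phi}{2}+\frac{n}{2C}+\varepsilon n+\frac{4n}{k}\le\frac{\Phi}{2}+2\varepsilon n. \qquad ∎
$$

**Theorem 1** (*Subquadratic convergence*). *On every SPAO instance, with any number of tasks, Algorithm 1 with $\varepsilon=1/\lceil n^{1/3}/\ln n\rceil$ always returns a Nash stable partition. It uses $O(n^{5/3}\log n)$ iterations in expectation.*

*Proof.* Correctness follows from Lemmas 1 and 2. Phase 1 uses at most $O(n\varepsilon^{-2}\log^3n)$ iterations.

Assume the events of Lemmas 2 and 3. The initial deficit is at most $n$, so Lemma 4 leaves $\Phi\le1+4\varepsilon n$ after Phase 1. In Phase 2, the starting level of $t_j$ causes at most $16Hx_j^*$ deletions. There are at most $\Phi$ further levels, each with at most $n$ steps. Phase 2 therefore uses at most

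$$
n+16Hn+n\Phi=O(n\log n+\varepsilon n^2)
$$

iterations. Both phases cost $O(n^{5/3}\log n)$ for the stated $\varepsilon$.

The two events fail with probability $O(n^{-3})$. In that case Phase 2 and the fallback together cost $O(n^2)$, because $\sum_j\lambda_j\le n$ is enforced. ∎

By Remark 1, the expected number of time steps is $O(d_Gn^{5/3}\log n)$.

## V. Linear Scalability Is Impossible

**Theorem 2** (*Superlinear lower bound*). *There is an absolute constant $\delta>0$ with the following property. Suppose a randomized algorithm returns a Nash stable partition with probability at least $2/3$ on every SPAO instance with $n$ agents and at most $n$ tasks. Then it uses $\Omega(n^{1+\delta})$ expected iterations on some such instance.*

*This holds even if each agent has negative utility for all but at most two tasks, and each iteration reveals the agent's utilities at the quoted sizes.*

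We first define a Boolean function on $2L$ hidden tables whose evaluation costs much more than one read per table. We then build a swarm whose stable partitions compute an iterated composition of this function. Each table is stored by one group of agents. The extra cost per table therefore multiplies across the levels of composition.

### A. Noisy Queries

Let $R(g)$ be the randomized query complexity, with error $1/3$, of a possibly partial Boolean function $g$.

A *noisy query* with bias $\gamma\in[0,1]$ returns a chosen input bit correctly with probability $(1+\gamma)/2$, independently of earlier queries. It costs $\gamma^2$. The algorithm chooses bits and biases adaptively. Let $\mathrm{noisyR}(f)$ be the infimum of the worst-case expected cost of computing $f$ in this way with error $1/3$.

We use the following published result. Here $f\circ g$ applies $f$ to the values of $g$ on disjoint inputs.

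**Fact 1** (Ben-David and Blais [13]). *There is an absolute constant $c_0>0$ such that all partial Boolean functions $f,g$ satisfy*

$$
R(f\circ g)\ge c_0\,\mathrm{noisyR}(f)\,R(g).
$$

**Lemma 5** (*Indistinguishability*). *Run a noisy algorithm on two inputs. Suppose that, on the first input, its expected cost on the bits where they differ is $z$. Then the two transcripts have total variation distance at most $3z^{1/3}$.*

*Proof.* Assume $0<z\le1/8$, as the other cases are immediate. Stop just before the cost on the differing bits would exceed $\zeta=z^{2/3}\le1/4$. On the first input this happens with probability at most $z/\zeta$.

Each answered query to a differing bit has $\gamma\le1/2$. It contributes relative entropy $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. By the chain rule and Pinsker's inequality, the stopped transcripts have distance at most $\sqrt{3\zeta/2}$. Add the stopping probability. ∎

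The bound is concave in $z$, so it also holds after averaging over pairs of inputs.

### B. A Function That Requires Many Passes

Let $L$ be even. A *table* $b$ has a bit $b_j(x)$ for each *layer* $j\in\{1,\dots,L\}$ and each position $x\in\{-L,\dots,L\}$. For $\rho\in\{1,\dots,L\}$, define a walk by

$$
x_0=-\lfloor\rho/2\rfloor,\qquad x_j=x_{j-1}+b_j(x_{j-1}).
$$

We say that $\rho$ *passes* if $x_L\ge\lceil\rho/2\rceil$. Each map $x\mapsto x+b_j(x)$ is nondecreasing, so the passing values form an initial segment. Let $\mathrm{val}(b)$ be their number, and define

$$
f(b,b')=\mathbf 1[\mathrm{val}(b)+\mathrm{val}(b')>L].
$$

Both ends of the walk depend on $\rho$. An algorithm that does not know the value therefore does not know where to start reading.

**Lemma 6** (*Many passes*). *Let $\kappa=10^{-6}$. For every integer $h\ge1$ there is an even $L$ such that $\mathrm{noisyR}(f)\ge\kappa hL/10$.*

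*Proof.* Set $M_{h+1}=1$. For $a=h,\dots,1$, set

$$
N_a=(48h\kappa^{-2}M_{a+1}^2)^2,\qquad M_a=4N_a.
$$

Put $L=8N_1$. Consider a correct noisy algorithm. We may assume that its expected cost is at most $hL$ on every input.

*Step 1: The input distribution.* For a set $E$ of layers, put

$$
\xi_j(E)=|E\cap[1,j)|-\lfloor|E|/2\rfloor.
$$

Adding $s$ layers to $E$ changes $\xi_j(E)$ by at most $s$.

Draw disjoint sets $E_1,\dots,E_h$ in order. Each layer not yet used joins $E_a$ independently with probability $N_a/L$. Write $E_{\le a}$, $E_{<a}$ and $E_{>a}$ for the corresponding unions. Define nested sets of cells by $\Omega_1=\{1,\dots,L\}\times\mathbb Z$ and

$$
\Omega_{a+1}=\{(j,x)\in\Omega_a:\ |x-\xi_j(E_{\le a})|\le M_{a+1}\}.
$$

Let $b^a$ have a one at $(j,x)$ exactly when $j\in E_s$ and $(j,x)\in\Omega_s$ for some $s\le a$. These tables are defined on all integer positions and restricted when given to $f$.

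The *mirror* of a table $b$ is

$$
\bar b_j(x)=1-b_j(j-1-L/2-x).
$$

The walk of $\rho$ in $b$ and the walk of $L+1-\rho$ in $\bar b$ have positions summing to $j-L/2$ after layer $j$. Their targets sum to $L/2+1$, so exactly one passes. Thus $\mathrm{val}(b)+\mathrm{val}(\bar b)=L$.

Let $\mu_a$ be the distribution of $(b^a,\bar b^a)$. We charge a query to the mirror to the corresponding cell of the first table.

Call the draw *typical* if $|E_a|\le2N_a$ for all $a$. By Chebyshev's inequality, this fails with probability at most $\kappa$. On a typical draw, $E=E_{\le h}$ has at most $L/2$ layers. Also, since $2N_a+M_{a+1}\le M_a$,

$$
\Omega_{h+1}=\{(j,x):|x-\xi_j(E)|\le1\}.
$$

*Step 2: The algorithm must work inside $\Omega_{h+1}$.* Fix a typical draw. No walk in $b^h$ gains more than $|E|$. The walk of $\rho=|E|$ enters layer $j$ at $\xi_j(E)$ and gains at every layer of $E$. Hence $\mathrm{val}(b^h)=|E|$.

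Choose $J\notin E$ uniformly. In the first table only, set the cells of $\Omega_{h+1}$ in layer $J$ to one. The same argument with $E\cup\{J\}$ shows that its value becomes $|E|+1$. Thus $f$ changes from zero to one.

Stop the algorithm just before its cost in $\Omega_{h+1}$ would exceed $\kappa L$. On the original input, its expected cost on the changed cells is at most $2\kappa$. By Lemma 5 and correctness, it must be stopped with probability at least $1/3-3(2\kappa)^{1/3}>0.29$. Consequently,

$$
\Pr_{\mu_h}[\text{cost in }\Omega_{h+1}\text{ exceeds }\kappa L]\ge1/4. \tag{5}
$$

*Step 3: Each region takes a pass to locate.* Fix $a\le h$, and put $M=M_{a+1}$ and $\Theta=\kappa L/(2M)$. Stop just before a query would bring the cost in $\Omega_{a+1}$ above $\Theta$, or the cost in $\Omega_a$ above $\kappa L$. Call the stop *early* if the first condition holds, and *late* otherwise. We show that an early stop is unlikely.

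First work under $\mu_a$. Condition on $E_{<a}$, and assume $|E_{<a}|\le L/2$, which fails with probability at most $\kappa$. Consider the run stopped only by the rule for $\Omega_a$. This rule does not depend on $E_a$.

The indicators $e_j=\mathbf 1[j\in E_a]$, for $j\notin E_{<a}$, are independent with mean $p_0=N_a/L\le1/8$. Each answer depends on at most one of them, so they remain independent given the transcript. Let $P_j$ be the posterior mean of $e_j$.

Call such a layer *resolved* once $P_j$ has left $[p_0/2,2p_0]$, or once a query with $\gamma>1/2$ has been answered on one of its cells in $\Omega_a$. Before that, a query to such a cell with $\gamma\le1/2$ gives the martingale $P_j$ an increment of variance

$$
\frac{4\gamma^2P_j^2(1-P_j)^2}{1-\gamma^2(2P_j-1)^2}\le\frac{64}{3}p_0^2\gamma^2.
$$

Leaving the interval requires a displacement of at least $p_0/2$, and a query with $\gamma>1/2$ costs at least $1/4$. The probability of resolving a layer is therefore at most $256/3+4<90$ times its expected cost in $\Omega_a$. By Markov's inequality, more than $L/4$ layers are resolved with probability at most $360\kappa$.

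While at most $L/4$ layers are resolved, at least $L/4$ remain unresolved. Fix the next queried cell $(j,x)$. Let $Z$ be the number of layers of $E_{\le a}$ before $j$, minus the number from $j$ onward. Given the transcript, $Z$ is a constant plus a signed sum of independent Bernoulli variables, with variance $\sigma^2\ge N_a/16$. Fourier inversion bounds each point probability of $Z$ by

$$
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\sigma^2(1-\cos t)}\,dt\le\frac1\sigma.
$$

Since $2\xi_j(E_{\le a})-Z\in\{0,1\}$, at most $4M+2$ values of $Z$ put $(j,x)$ in $\Omega_{a+1}$. This event has conditional probability at most $24M/\sqrt{N_a}$.

It follows that the queries issued while at most $L/4$ layers are resolved, including any query that triggers the stop, have expected cost at most $24hLM/\sqrt{N_a}=\kappa\Theta$ in $\Omega_{a+1}$. By Markov's inequality again, an early stop has probability at most $362\kappa$ under $\mu_a$.

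Now compare $\mu_a$ with $\mu_h$, conditioning on $E_{\le a}$ and using both stopping rules. The inputs differ only on cells of $\Omega_{a+1}$ in layers of $E_{>a}$. Each layer belongs to $E_{>a}$ with probability at most $M/L$, independently of the run under $\mu_a$. The expected cost on differing cells is thus at most $\Theta M/L<\kappa$. Lemma 5 gives

$$
\Pr_{\mu_h}[\text{early stop}]\le362\kappa+3\kappa^{1/3}<1/20.
$$

*Step 4: Summing the passes.* The event in (5) forces one of the two stops. A late stop therefore has probability at least $1/5$ under $\mu_h$. When it occurs, the unstopped algorithm spends at least $\kappa L-\Theta\ge\kappa L/2$ in $\Omega_a\setminus\Omega_{a+1}$. These $h$ regions are disjoint, so the expected cost is at least $\kappa hL/10$. ∎

### C. A Swarm That Computes the Composition

Fix $h$ so large that $c_0\kappa h/10\ge4$, and take $L$ from Lemma 6. Then

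$$
c_0\,\mathrm{noisyR}(f)\ge4L. \tag{6}
$$

For an integer $D\ge1$, define

$$
W=2L+1,\quad K=W^D,\quad \eta=16K^2,\quad g_d=2\eta(5L)^{D-d},\quad B=g_0^2.
$$

**Links.** A *link* from task $v$ to task $v'$ is a set of agents together with an integer *nominal count* $\nu$. Its agents will accept only these two tasks. Its *flow* is the number of them at $v'$, minus $\nu$.

The *base size* of a task is its size when every link has flow zero. Its *excess* $q_v$ is its size minus its base size. Thus $q_v$ equals total inflow minus total outflow.

Each agent of a link has a nondecreasing map $\psi:\mathbb Z\to\mathbb Z$. Its disutilities are

$$
\psi(\lfloor q_v/2\rfloor)\ \text{ at }v,\qquad \lceil q_{v'}/2\rceil-\tfrac12\ \text{ at }v'.
$$

Its utility at either task is a sufficiently large constant minus this disutility. Its utility at every other nonvoid task is $-1$. These utilities satisfy SPAO, and in a Nash stable partition every agent is at an end of its link.

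We specify each $\psi$ on an interval $\{1,\dots,K'\}$ with $K'\le K$, with values in $\{1,\dots,K+1\}$. We extend it by $\psi(\alpha)=\alpha$ for $\alpha\le0$, and by $\psi(\alpha)=\max\{\alpha,K+1\}$ for $\alpha>K'$.

Two tasks are special. At the *source* and the *sink*, agents ignore congestion and always use $q=2$ and $q=3$, respectively. We use these values of $q$ below. All other tasks are *inner*.

Comparing the disutility of staying with that of moving gives two rules. In every Nash stable partition, and for every integer $\alpha$:

- **(R1)** If $q_v\ge2\alpha$ and $q_{v'}<2\psi(\alpha)$, the agent is at $v'$.
- **(R2)** If $q_v\le2\alpha$ and $q_{v'}>2\psi(\alpha)$, the agent is at $v$.

**Blocks.** A *block* of depth $d$ is a network of links between two end tasks $v,v'$. It stores a bit $\beta(\alpha)$ at each *address* $\alpha\in A_d=\{1,\dots,W^{D-d}\}$. Its flow is the total flow of its links leaving $v$.

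A block of depth zero is one link with $B$ agents and $\nu=B/2$. Agent $i$ has hidden bits $y_i(\alpha)$ and the map $\psi(\alpha)=\alpha+y_i(\alpha)$ on $A_0$. We promise that

$$
\sum_i y_i(\alpha)=B/2\pm g_0.
$$

The stored bit $\beta(\alpha)$ is one for the plus sign and zero for the minus sign.

For $d\ge1$, $\alpha\in A_d$ and $|x|\le L$, write

$$
\langle\alpha,x\rangle=(\alpha-1)W+x+L+1\in A_{d-1}.
$$

Put $G=4g_d$. A block of depth $d$ consists of two *branches* that share only $v$ and $v'$. Each branch has new tasks $v_0,\dots,v_L$ and the following parts.

- An *entry link* from $v$ to $v_0$, with $L$ groups of $G$ agents. Group $\rho$ has the map $\alpha\mapsto\langle\alpha,-\lfloor\rho/2\rfloor\rangle$.
- For each $j=1,\dots,L$, a new block of depth $d-1$ from $v_{j-1}$ to $v_j$, storing bits $\beta_j$.
- An *exit link* from $v_L$ to $v'$, with $L$ groups of $G$ agents. Group $\rho$ has the map $\langle\alpha,x\rangle\mapsto\alpha+\mathbf 1[x\ge\lceil\rho/2\rceil]$.

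Entry and exit links have nominal count $\nu=G(2L+1)/4$. At address $\alpha$, a branch determines the table $b_j(x)=\beta_j(\langle\alpha,x\rangle)$. The block stores $\beta(\alpha)=f(b,b')$, where $b,b'$ are the tables of its two branches.

The instance is one block of depth $D$ from the source to the sink. It has $(2L)^D$ blocks of depth zero and at most $(2L)^D/(2L-1)$ other blocks. Each of the latter adds $2L+2$ inner tasks and $16Lg_d\le B$ agents. Hence there are $m\le2(2L)^D\le2K$ inner tasks and at most $2(2L)^DB$ agents.

**Lemma 7** (*Flow is almost conserved*). *In every Nash stable partition, $\sum_{v\text{ inner}}|q_v|\le\eta$.*

*Proof.* Both disutility functions are nondecreasing. For $q\le0$ or $q\ge2K+2$, they lie in $[(q-1)/2,q/2]$. Disutilities at the source and sink lie in $[1,K+1]$.

Suppose some inner excess is below $-2m$. Among the negative excesses and zero, two consecutive values then differ by at least three. So there is an integer $s\le0$ and a nonempty set $U$ of inner tasks with excess at most $s-3$, such that all other inner tasks have excess at least $s$.

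An agent whose link has exactly one end in $U$ has disutility at least $(s-1)/2$ outside $U$. It would have at most $(s-2)/2$ after moving into $U$. Hence every agent whose link meets $U$ is in $U$. This gives $\sum_{v\in U}q_v\ge0$, a contradiction.

Similarly, suppose some inner excess exceeds $2K+2+2m$. There is then $s\ge2K+2$ and a nonempty set $U$ of inner tasks with excess at least $s+3$, all other inner tasks having excess at most $s$. An agent with exactly one end in $U$ has disutility at least $(s+2)/2$ there, and at most $(s+1)/2$ after leaving. So every agent in $U$ has both ends in $U$. This gives $\sum_{v\in U}q_v\le0$, again a contradiction.

Therefore $\sum_{v\text{ inner}}|q_v|\le m(2K+2+2m)\le16K^2$. ∎

**Lemma 8** (*Blocks obey their stored bits*). *In every Nash stable partition, each block of depth $d$ satisfies the following for all $\alpha\in A_d$.*

- **(B1)** *If $q_v\ge2\alpha$ and $q_{v'}<2(\alpha+\beta(\alpha))$, its flow is at least $g_d$.*
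- **(B2)** *If $q_v\le2\alpha$ and $q_{v'}>2(\alpha+\beta(\alpha))$, its flow is at most $-g_d$.*

*Proof.* Let $d=0$. Under the hypothesis of (B1), rule (R1) places every agent with $y_i(\alpha)\ge\beta(\alpha)$ at $v'$. There are at least $B/2+g_0$ such agents. Under the hypothesis of (B2), rule (R2) places every agent with $y_i(\alpha)\le\beta(\alpha)$ at $v$. There are again at least $B/2+g_0$.

Now let $d\ge1$, and fix an address $\alpha$ and one branch, with table $b$. Let $Y$ count the entry agents at $v_0$, and let $Y'$ count the exit agents at $v'$.

The flow of any part of the branch differs from the entry flow $Y-\nu$ by a sum of inner excesses. Lemma 7 gives $|Y-Y'|\le\eta$. It also bounds the absolute flow of each sub-block by

$$
GL+\eta<5Lg_d=g_{d-1}.
$$

By induction, neither hypothesis (B1) nor (B2) can hold for a sub-block. Thus, for $-L\le x<L$,

$$
\begin{aligned}
q_{v_{j-1}}\ge2\langle\alpha,x\rangle&\ \Longrightarrow\ q_{v_j}\ge2\langle\alpha,x+b_j(x)\rangle,\\
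q_{v_{j-1}}\le2\langle\alpha,x\rangle&\ \Longrightarrow\ q_{v_j}\le2\langle\alpha,x+b_j(x)\rangle.
\end{aligned} \tag{7}
$$

Fix $\rho$, with walk $x_0,\dots,x_L$, and let $s_\rho=\mathbf 1[\rho\text{ passes}]$. We claim that

$$
q_v\ge2\alpha,\quad q_{v'}<2(\alpha+s_\rho)\ \Longrightarrow\ Y\ge G\rho-\eta, \tag{8}
$$

$$
q_v\le2\alpha,\quad q_{v'}>2(\alpha+s_\rho)\ \Longrightarrow\ Y\le G(\rho-1)+\eta. \tag{9}
$$

For (8), we may assume $Y<G\rho$. Some entry agent in groups $1,\dots,\rho$ is then at $v$. By (R1), $q_{v_0}\ge2\langle\alpha,x_0\rangle$, and (7) gives $q_{v_L}\ge2\langle\alpha,x_L\rangle$. Rule (R1) places exit groups $1,\dots,\rho$ at $v'$. Hence $Y'\ge G\rho$, which proves (8).

For (9), we may assume $Y>G(\rho-1)$. Some entry agent in groups $\rho,\dots,L$ is then at $v_0$. By (R2), $q_{v_0}\le2\langle\alpha,x_0\rangle$, and (7) gives $q_{v_L}\le2\langle\alpha,x_L\rangle$. Rule (R2) places exit groups $\rho,\dots,L$ at $v_L$. Hence $Y'\le G(\rho-1)$, which proves (9).

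Let $Y_1,Y_2$ be the entry counts of the two branches. The flow of the block is $Y_1+Y_2-G(L+\tfrac12)$.

Assume the hypothesis of (B1). If $\beta(\alpha)=1$, apply (8) with $\rho=\mathrm{val}(b)$ in each branch. This gives $Y\ge G\,\mathrm{val}(b)-\eta$, which also holds when the value is zero. If $\beta(\alpha)=0$, apply (8) with $\rho=L$. In both cases $Y_1+Y_2\ge G(L+1)-2\eta$.

Assume the hypothesis of (B2). If $\beta(\alpha)=0$, apply (9) with $\rho=\mathrm{val}(b)+1$ in each branch. This gives $Y\le G\,\mathrm{val}(b)+\eta$, which also holds when the value is $L$. If $\beta(\alpha)=1$, apply (9) with $\rho=1$. In both cases $Y_1+Y_2\le GL+2\eta$.

Since $G/2-2\eta\ge g_d$, both conclusions follow. ∎

### D. Proof of Theorem 2

Let $F_0$ be the partial function that distinguishes $B$-bit strings of weight $B/2+\sqrt B$ from those of weight $B/2-\sqrt B$. It is standard that $R(F_0)=\Omega(B)$. Indeed, take uniformly random strings of the two weights. For each of the first $B/8$ distinct queries, the two conditional probabilities of a one lie in $[1/4,3/4]$ and differ by $O(B^{-1/2})$. Each query therefore contributes $O(1/B)$ relative entropy.

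Put $F_d=f\circ F_{d-1}$. Different blocks of the same depth, and different addresses within a block, use disjoint hidden bits. The single bit stored by the top block is therefore $F_D$ of the hidden bits. Fact 1 and (6) give

$$
R(F_D)=\Omega\bigl((4L)^DB\bigr). \tag{10}
$$

The top block has address $\alpha=1$ and end values $q_v=2$, $q_{v'}=3$. By Lemma 8, in *every* Nash stable partition its flow is positive if $F_D=1$ and negative if $F_D=0$. Thus any Nash stable partition reveals $F_D$.

The task network, the base sizes and all entry and exit agents are independent of the hidden bits. For an agent in a block of depth zero, the utilities at any one vector of quotes depend on at most one hidden bit. Each iteration can therefore be simulated by at most one query. An allocation algorithm using $T$ expected iterations yields $R(F_D)=O(T)$, by truncation and a constant number of repetitions.

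Finally, let $\Gamma=50L^3W^4$, an absolute constant. The instance has at most $2(2L)^DB=2048\,\Gamma^D$ agents, and (10) is $\Omega((2\Gamma)^D)$. For large $n$, choose $D=\lfloor\log_\Gamma(n/2048)\rfloor$. Pad the instance to $n$ agents with agents whose utility for every nonvoid task is negative. The number of tasks is $m+2\le n$, and

$$
T=\Omega(n^{1+\delta}),\qquad \delta=1/\log_2\Gamma. \qquad ∎
$$

**Corollary 1** (*Simultaneous decisions*). *Suppose that every agent may perform one iteration per round, at individually chosen quotes, and that all answers are shared instantly. Finding a Nash stable partition with probability at least $2/3$ still takes $\Omega(n^\delta)$ expected rounds on some SPAO instance.*

*Proof.* A round contains at most $n$ iterations. ∎

## VI. Conclusion

This paper studied how many individual decisions a socially inhibited swarm needs in order to reach a Nash stable partition. Quadratic growth is avoidable, since estimating demand from short windows gives an exact solution in $O(n^{5/3}\log n)$ expected iterations. Near-linear growth is unattainable in the worst case, although a solution can be checked in $n$ iterations.

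The true exponent remains open. Our upper bound is randomized and counts decisions rather than local bookkeeping. Our lower bound concerns decisions and utilities at quoted sizes, and does not cover protocols in which agents send arbitrary summaries of their preferences. It would be valuable to find a deterministic subquadratic algorithm, and to determine whether such summaries allow near-linear communication.

## References

[1] I. Jang, H.-S. Shin, and A. Tsourdos, "Anonymous hedonic game for task allocation in a large-scale multiple agent system," *IEEE Trans. Robotics*, 2018. arXiv:1711.06871.

[2] B. P. Gerkey and M. J. Matarić, "A formal analysis and taxonomy of task allocation in multi-robot systems," *Int. J. Robotics Research*, 2004.

[3] I. Milchtaich, "Congestion games with player-specific payoff functions," *Games and Economic Behavior*, 1996.

[4] A. Darmann, "Group activity selection from ordinal preferences," in *Proc. Algorithmic Decision Theory*, 2015.

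[5] H. Ackermann and H. Röglin, "On the convergence time of the best response dynamics in player-specific congestion games," arXiv:0805.1130, 2008.

[6] D. Gale and L. S. Shapley, "College admissions and the stability of marriage," *American Mathematical Monthly*, 1962.

[7] E. M. Azevedo and J. D. Leshno, "A supply and demand framework for two-sided matching markets," *J. Political Economy*, 2016.

[8] W. Phan, R. Tierney, and Y. Zhou, "Crowding in school choice," *American Economic Review*, 2024.

[9] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, and L. Trevisan, "Counting distinct elements in a data stream," in *Proc. RANDOM*, 2002.

[10] J. Fearnley, M. Gairing, P. W. Goldberg, and R. Savani, "Learning equilibria of games via payoff queries," *J. Machine Learning Research*, 2015.

[11] Y. A. Gonczarowski, N. Nisan, R. Ostrovsky, and W. Rosenbaum, "A stable marriage requires communication," *Games and Economic Behavior*, 2019.

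[12] S. Haslebacher, J. Lill, P. Schnider, and S. Weber, "Query-efficient fixpoints of $\ell_p$-contractions," arXiv:2503.16089, 2025.

[13] S. Ben-David and E. Blais, "A tight composition theorem for the randomized query complexity of partial functions," in *Proc. FOCS*, 2020.

[14] K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis, "Tarski's theorem, supermodular games, and the complexity of equilibria," in *Proc. ITCS*, 2020.

[15] M. Göös, T. Pitassi, and T. Watson, "Deterministic communication vs. partition number," in *Proc. FOCS*, 2015.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. American Statistical Association*, 1963.
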